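# The Price of Nonincreasing Step Sizes in the Projection Gradient Method for Convex–Concave Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the choice of step sizes in the projection gradient method for minimizing $f/g$ over a closed convex set, where $f\ge0$ is smooth and convex and $0<g\le M$ is smooth and concave. Let $\theta_1$ be the initial ratio, $L$ a bound on the smoothness of $f-\theta_1g$, and $R$ the initial distance to a solution. Put $B=M\theta_1$ and assume $\Lambda=B/(LR^2)\ge1$. We measure the error by the gap in the ratio, multiplied by the denominator at the solution. Nonincreasing step sizes give an error $O((LR^2+B)/N)$ after $N$ iterations, and we show that the term $B/N$ is caused by their monotonicity. For each fixed $K$, the best worst-case error with at most $K$ increases of the step size is $LR^2/N+B/N^{K+1}$, up to factors polylogarithmic in $N\Lambda$. A geometric warm-up attains the convex rate $O(LR^2/N)$ after $O(1+\log^2\Lambda)$ iterations. As $\Lambda\to\infty$, reaching the error $LR^2$ takes $\Lambda^{1/(K+1)+o(1)}$ iterations with $K$ increases and $\Theta(\log^2\Lambda/\log\log\Lambda)$ iterations with unrestricted positive step sizes. The upper bounds use schedules fixed in advance from $L,R,B$. The lower bounds, in which the dimension may grow, hold even for step sizes chosen with full knowledge of the problem.

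## 1. Introduction

Ratios such as cost per unit of output or risk per unit of return are common objectives in optimization. A basic tractable model is

$$\theta^*:=\min_{x\in C}\frac{f(x)}{g(x)},\tag{1}$$

where $C$ is a nonempty closed convex subset of a Euclidean space. We suppose that a minimizer $x^*$ exists, and we make two assumptions.

- $(A_f)$ The function $f$ is convex, $\nabla f$ is $L_f$-Lipschitz, and $f\ge0$ on $C$.
- $(A_g)$ The function $g$ is concave, $\nabla g$ is $L_g$-Lipschitz, and $0<g\le M$ on $C$.

Dinkelbach's method [2] minimizes $f-\theta_ng$ exactly at each iteration, where $\theta_n$ is the current ratio. Boţ and Csetnek [3] replaced this subproblem with a single proximal-gradient step; see [4,5] for later developments. Prangprakhon, Feesantia and Nimana [1] made the step fully explicit:

$$x_{n+1}=P_C\big(x_n-\eta_n\nabla f(x_n)+\eta_n\theta_n\nabla g(x_n)\big),\qquad\theta_n=\frac{f(x_n)}{g(x_n)},\quad x_1\in C.\tag{2}$$

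Their rule shrinks $\eta_n$ by the factor $g(x_{n+1})/M$ until a threshold is reached, and they emphasize that the steps are nonincreasing. Their $O(1/N)$ estimate contains a term proportional to $M\theta_1$. This term has no counterpart in convex optimization and can be arbitrarily large even when $x_1$ is close to $x^*$. We ask whether it comes from the proof, from the step sizes, or from iteration (2) itself.

For $L,R,B>0$, let $\mathcal P(L,R,B)$ be the class of instances $(f,g,C,x_1,x^*)$, in all dimensions, with

$$L_f+\theta_1L_g\le L,\qquad\|x_1-x^*\|\le R,\qquad M\theta_1\le B.$$

We use the error that is bounded in [1], namely

$$e_N:=g(x^*)\Big(\min_{n\le N+1}\theta_n-\theta^*\Big).$$

An *increase* is an index $n$ with $\eta_{n+1}>\eta_n$. With $\eta$ ranging over all positive sequences that have at most $K$ increases, define

$$E_K(N):=\sup_{\mathcal P(L,R,B)}\ \inf_\eta\ e_N\ \le\ \inf_\eta\ \sup_{\mathcal P(L,R,B)}e_N=:F_K(N).$$

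The value $K=\infty$ means no restriction. In $F_K$, the steps are fixed in advance. In $E_K$, they may depend on the entire instance. A lower bound on $E_K$ therefore applies to every adaptive, randomized or line-search rule with at most $K$ increases. Throughout, we write

$$\Lambda:=\frac B{LR^2}\ge1,\qquad\ell:=3+\log\Lambda,\qquad\ell_N:=3+\log(N\Lambda).$$

Our results are the following.

1. For nonincreasing steps, $F_0(N)=\Theta((LR^2+B)/N)$. Thus, the extra term is real.
2. For each fixed $K$ and $N\ge2(K+1)$, both $E_K(N)$ and $F_K(N)$ equal
$$\frac{LR^2}N+\frac B{N^{K+1}}$$
up to powers of $\ell_N$. Each increase removes one more factor $N$ from the extra term.
3. A nondecreasing schedule gives $e_N=O(LR^2/N)$ for all $N\ge4\ell^2$, with an absolute constant, and its iterates converge.
4. The error $LR^2$ is reached in one step when $g$ is constant. For ratios, it requires $\Lambda^{1/(K+1)+o(1)}$ iterations for fixed $K$, and $\Theta(\log^2\Lambda/\log\log\Lambda)$ iterations for $K=\infty$.

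In particular, allowing the steps to grow improves the dependence on $M$ exponentially.

The closest lower bounds concern convex minimization. There, long steps accelerate gradient descent [6], the optimal exponent for predetermined schedules was identified in [7–10], and adaptive steps can exceed that exponent [11]. Warm-up has also been justified for objectives whose curvature decreases with the function value [12,13]. Our mechanism is different, since the curvature in our fractional examples is constant.

Section 2 collects the tools. Section 3 gives the algorithm and the upper bounds. Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2. Preliminaries

We use three classical facts.

**Proposition 1** ([14], Lemma 2.3). *Let $h$ be convex with an $L$-Lipschitz gradient, let $0<\eta\le1/L$, and let $x^+=P_C(x-\eta\nabla h(x))$. Then*

$$\|x^+-u\|^2\le\|x-u\|^2+2\eta\big(h(u)-h(x^+)\big)\qquad\forall u\in C.$$

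**Proposition 2** (Markov's inequality [15]). *A real polynomial $G$ of degree at most $p$ satisfies $\max_{[0,1]}|G'|\le2p^2\max_{[0,1]}|G|$.*

**Proposition 3** (Gauss quadrature [16]). *For each $p\ge1$, there are nodes $s_0,\dots,s_p\in(0,1)$ and positive weights $\omega_j$ such that $\sum_j\omega_jG(s_j)=\int_0^1G$ for all polynomials $G$ of degree at most $2p+1$.*

For $v>0$, the one-sided Huber function $\psi_v(t)$ equals $0$ for $t\le0$, $t^2/2$ for $0\le t\le v$, and $vt-v^2/2$ for $t\ge v$. It is convex and 1-smooth, with $0\le\psi_v'\le v$. Moreover, $\psi_v(t)\ge vt/2$ for $t\ge v$.

## 3. Algorithm and Convergence Results

Fix an instance in $\mathcal P(L,R,B)$. We assume $\theta_1>0$, since otherwise $x_1$ is optimal.

> **Algorithm 1: Projection gradient method with warm-up.**
>
> **Initialization:** Choose $x_1\in C$ and $\Lambda_0\ge1$. Put $\ell_0=3+\log\Lambda_0$, choose $\gamma\in[1/\ell_0,1/3]$, and set $S_0=1/(L\Lambda_0)$.
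>
> **Step 1:** Set $\eta_n=\min\{1/L,\gamma S_{n-1}\}$ and compute $x_{n+1}$ by (2).
>
> **Step 2:** Set $S_n=S_{n-1}+\eta_n$, replace $n$ with $n+1$, and return to Step 1.

The first two results hold for general step sizes. Write

$$W_n:=\sum_{i=1}^n\eta_i\,g(x_{i+1})(\theta_i-\theta_{i+1}),\qquad W_0:=0.$$

**Lemma 1.** *If $0<\eta_n\le1/L$ for all $n$, then $\{\theta_n\}$ is nonincreasing. Moreover, for every $u\in C$,*

$$\|x_{n+1}-u\|^2+2g(u)\sum_{i=1}^n\eta_i\Big(\theta_i-\frac{f(u)}{g(u)}\Big)\le\|x_1-u\|^2+2W_n.\tag{3}$$

**Proof.** If $\theta_i\le\theta_1$, then $f-\theta_ig$ is convex and $L$-smooth. Proposition 1 gives

$$\|x_{i+1}-u\|^2+2\eta_i\big(\theta_ig(u)-f(u)\big)\le\|x_i-u\|^2+2\eta_ig(x_{i+1})(\theta_i-\theta_{i+1}).\tag{4}$$

Taking $u=x_i$ shows that $\theta_{i+1}\le\theta_i$. Hence (4) holds for all $i$ by induction, and summation gives (3). □

**Remark 1.** For nonincreasing steps, $W_N\le\eta_1B$. Thus (3) gives

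$$g(x^*)(\theta_N-\theta^*)\le\frac{R^2+2\eta_1B}{2(\eta_1+\dots+\eta_N)},\tag{5}$$

which recovers the estimate of [1]. The proof there uses $\eta_{n+1}\le\eta_ng(x_{n+1})/M$, which the rule no longer enforces once the step is frozen. Inequality (5) does not need this relation.

The next theorem bounds $W_n$ more sharply. Its key step is to take $u=x_{n+1}$ in (3), which bounds the current denominator in terms of the progress already made.

**Theorem 1.** *Let $S_0>0$ and $S_n=S_0+\eta_1+\dots+\eta_n$. Suppose that $0<\eta_n\le\min\{1/L,\gamma_nS_n\}$, where $1/3\ge\gamma_1\ge\gamma_2\ge\cdots$. Put $\Gamma_N=\sum_{n=1}^N\gamma_n\log(S_n/S_{n-1})$. Then*

$$\|x_{N+1}-x^*\|^2+2S_N\,g(x^*)(\theta_N-\theta^*)\le4(R^2+S_0B)\,e^{3\Gamma_N}.\tag{6}$$

**Proof.** Define

$$V_n=2R^2+2S_0B+3W_n,\qquad I_n=S_0(2\theta_1-\theta_{n+1})+\sum_{i=1}^n\eta_i(\theta_i-\theta_{n+1}).$$

Then

$$I_0=S_0\theta_1,\qquad I_n\le2\theta_1S_n,\qquad I_n-I_{n-1}=S_n(\theta_n-\theta_{n+1})\ge0.$$

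Taking $u=x^*$ in (3) gives $\|x_{n+1}-x^*\|^2\le R^2+2W_n$. Together with $g(x^*)(\theta_N-\theta^*)\le B$, it also shows that the left side of (6) is at most $V_N$.

Taking $u=x_{n+1}$ in (3) gives

$$g(x_{n+1})I_n\le2S_0B+\tfrac12\|x_1-x_{n+1}\|^2+W_n\le2S_0B+R^2+\|x_{n+1}-x^*\|^2+W_n\le V_n.$$

Consequently,

$$V_n-V_{n-1}=\frac{3\eta_n}{S_n}\,g(x_{n+1})(I_n-I_{n-1})\le3\gamma_nV_n\Big(1-\frac{I_{n-1}}{I_n}\Big).$$

Since $3\gamma_n\le1$, the weighted arithmetic–geometric mean inequality yields

$$\frac{V_{n-1}}{V_n}\ge1-3\gamma_n+3\gamma_n\frac{I_{n-1}}{I_n}\ge\Big(\frac{I_{n-1}}{I_n}\Big)^{3\gamma_n}.$$

We take logarithms and sum by parts, replacing $\gamma_{N+1}$ with $0$. Since $I_n/I_0\le2S_n/S_0$,

$$\log\frac{V_N}{V_0}\le3\sum_{n=1}^N(\gamma_n-\gamma_{n+1})\log\frac{I_n}{I_0}\le3\gamma_1\log2+3\Gamma_N.$$

Thus $V_N\le2V_0e^{3\Gamma_N}$, which proves (6). □

**Theorem 2.** *The iterates of Algorithm 1 converge to a solution of (1). For every $N\ge4\ell_0/\gamma$,*

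$$g(x^*)(\theta_N-\theta^*)\le4e^3\Lambda_0^{3\gamma}\,\frac{LR^2+B/\Lambda_0}N.\tag{7}$$

*In particular, if $\Lambda_0\ge\Lambda$ and $\gamma=1/\ell_0$, the error is at most $8e^6LR^2/N$ for all $N\ge4\ell_0^2$.*

**Proof.** Let $n_0\ge1$ be the last index with $\gamma S_{n_0-1}<1/L$. Then $S_n=(1+\gamma)^nS_0$ for $n\le n_0$, and

$$\frac1{\gamma L}\le S_{n_0}<\frac{1+\gamma}{\gamma L}.$$

We have $\log(1+\gamma)\ge3\gamma/4$ and $\log(\Lambda_0/\gamma)\le\frac32\ell_0-3$. Hence

$$n_0\le1+\frac{\log(\Lambda_0/\gamma)}{\log(1+\gamma)}\le\frac{2\ell_0}\gamma.$$

Apply Theorem 1 with $\gamma_n=\gamma$ for $n\le n_0$ and $\gamma_n=1/(LS_n)$ afterwards. Using $\log t\le t-1$ and $\gamma\le1/3$, we get

$$\Gamma_N\le\gamma\log\frac{S_{n_0}}{S_0}+\frac1L\sum_{n>n_0}\Big(\frac1{S_{n-1}}-\frac1{S_n}\Big)\le\gamma\log\big(\Lambda_0(1+1/\gamma)\big)+\gamma\le\gamma\log\Lambda_0+1.$$

For $N\ge4\ell_0/\gamma$, we have $S_N\ge N/(2L)$, and (7) follows from (6).

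By (6) and (7), the iterates are bounded and $\theta_n\to\theta^*$. Hence there is a cluster point $\bar x$, and it solves (1). Since $W_n\le B/L$, inequality (4) with $u=\bar x$ shows that $\|x_n-\bar x\|$ converges. Its limit must be zero. □

**Theorem 3.**

*(i) If $N\ge2(K+1)$, then*

$$F_K(N)\le4e^3\max\Big\{\frac{2LR^2}N,\ B\Big(\frac{4(K+1)\ell_N}N\Big)^{K+1}\Big\}.$$

*(ii) If $N\ge12\ell$, then*

$$F_\infty(N)\le8e^6\,\frac{LR^2}N\exp\Big(\frac{12\ell^2}N\Big).$$

**Proof.** (i) Put $S_0=R^2/B$, $\gamma=1/\ell_N$ and $T=\lfloor N/(2K+2)\rfloor\ge N/(4K+4)$. Split the iterations into $K$ blocks of length $T$ and a final block of length at least $N/2$. Within each block, use the constant step $\min\{1/L,\gamma S\}$, where $S$ is the value of $S_n$ just before that block. This gives at most $K$ increases.

Theorem 1 applies with $\gamma_n=\gamma$, and $\Gamma_N\le\gamma\log(1+N\Lambda)\le1$. Thus $e_N\le4e^3R^2/S_N$. If the last block uses the step $1/L$, then $S_N\ge N/(2L)$. Otherwise no block uses it, and $S_N\ge S_0(\gamma T)^{K+1}$.

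(ii) Apply (7) with $\Lambda_0=\Lambda$ and $\gamma=\max\{1/\ell,4\ell/N\}$. □

**Remark 2.** Theorem 1 uses the iteration only through (4). By [14, Lemma 2.3], inequality (4) also holds for the proximal step of [3] when $\eta_n\theta_1L_g\le1$. The same estimates therefore hold for that method, whose numerator may be nonsmooth, with any positive $L\ge\theta_1L_g$.

## 4. Worst-Case Examples

Replace $f,g,C$ with $LR^2f(\cdot/R)$, $LR^2g(\cdot/R)$ and $RC$. This maps $\mathcal P(1,1,\Lambda)$ to $\mathcal P(L,R,B)$, divides the steps by $L$, and multiplies $e_N$ by $LR^2$. We therefore take $L=R=1$ and $B=\Lambda$ in all proofs. Every example has $x^*=0$ and $\theta^*=0$.

### 4.1. Nonincreasing Step Sizes

The basic mechanism already appears on a rectangle. One step throws the iterate far from the solution, and steps of the same size bring it back only slowly.

**Theorem 4.** *For all $N\ge1$,*

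$$\frac{LR^2+B}{80N}\le F_0(N)\le\frac{LR^2+2B}{2N}.$$

**Proof.** The upper bound is (5) with $\eta_n=1/L$. For the lower bound, fix a nonincreasing sequence.

Put $c=\Lambda/3$, $m=c/(8N)$ and $r^2=\eta_1c/4$. On $[0,1]\times[0,r]$, starting at $(1,0)$, consider

$$f(s,y)=c\Big(s+\frac y{2r}\Big),\qquad g(s,y)=m+c\Big(s+\frac yr\Big).$$

Here $g\le\Lambda$ and $3/4\le\theta_1\le1$. Before projection, step $n$ changes $y/r$ by $\eta_nc(\theta_n-\frac12)/r^2$. The first step therefore gives $y=r$. While $y\ge r/2$, we have $\theta_n\ge\frac12-m/c$, so a step lowers $y/r$ by at most $4m/c=1/(2N)$. Hence $\theta_n\ge3/8$ for all $n\le N+1$, and $e_N\ge\Lambda/(64N)$.

Next take $g\equiv1$, $C=\mathbb R$, $x_1=1$ and $v=1/(4N)$. If $\eta_1\le2$, the iterates for $f=\psi_v$ stay at least $1/2$. If $\eta_1>2$, take $f(x)=\frac12x_+^2+\psi_v(-x)$. Then $x_2\le-\eta_1/2$, and the remaining steps move the iterate by at most $\eta_1/4$ in total. In both cases, $e_N\ge1/(16N)$. The larger of the two bounds is at least $(1+\Lambda)/(80N)$. □

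### 4.2. Convex Programming with Few Increases

From now on, a single instance must defeat all admissible sequences. We first build a quadratic that detects a large sum of steps, using the classical polynomial description of gradient descent (see, e.g., [17]).

**Lemma 2.** *Let $p\ge1$, $0<\mu\le1$ and $\alpha>0$. With the nodes and weights of Proposition 3, put*

$$A=\mu\operatorname{diag}(s_j),\qquad q(z)=\tfrac12\langle Az,z\rangle,\qquad z_1=\alpha(\sqrt{\omega_j})_j.$$

*Then $\|z_1\|=\alpha$, and every real polynomial $P$ of degree at most $p$ satisfies*

$$q(P(A)z_1)\ge\frac{\alpha^2\mu^3P'(0)^2}{48(p+1)^{10}}.$$

**Proof.** Let $G(s)=sP(\mu s)$ and $\|G\|=\max_{[0,1]}|G|$. Two applications of Proposition 2 give

$$2\mu|P'(0)|=|G''(0)|\le4(p+1)^4\|G\|.$$

Near a maximizer of $|G|$, the bound $|G'|\le2(p+1)^2\|G\|$ gives $\int_0^1G^2\ge\|G\|^2/(6(p+1)^2)$. Finally,

$$q(P(A)z_1)=\frac{\alpha^2\mu}2\int_0^1sP(\mu s)^2\,ds\ge\frac{\alpha^2\mu}2\int_0^1G^2.\qquad□$$

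Gradient steps on $q$ correspond to $P(\lambda)=\prod_i(1-\eta_i\lambda)$, for which $|P'(0)|=\sum_i\eta_i$. The next proof also uses a chain of one-sided functions activated by an overshoot, an idea taken from [7,8].

**Theorem 5.** *There is an absolute constant $c_0>0$ such that, for all $N\ge1$ and finite $K\ge0$,*

$$E_K(N)\ge\frac{c_0LR^2}{N\big((K+1)\log(N+1)\big)^5}.$$

*This holds already for unconstrained problems with constant $g$.*

**Proof.** Put

$$H=14(N+1)^5,\quad\nu=\lceil\log_2(13(H+1)^3)\rceil,\quad p=(K+1)\nu,\quad T=700N(p+1)^5,\quad\varepsilon=\frac1{32T}.$$

Let $g\equiv1$, and let $f$ be the sum of the four functions below, acting on disjoint groups of variables. Each is nonnegative, convex and 1-smooth, vanishes at $0$, and starts within distance $1/2$ of $0$. Hence the instance belongs to $\mathcal P(1,1,\Lambda)$. Suppose that $f(x_{n+1})<\varepsilon$ for some $0\le n\le N$, and let $\Sigma=\eta_1+\dots+\eta_n$.

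*First function.* Take the quadratic of Lemma 2 with degree $N$, $\mu=1$ and $\alpha=1/2$. It forces $\Sigma\le H$.

*Second function.* Let $v^2=1/(4(H+1)^3)$. For each $\tau=0,\dots,H$, take an independent copy of

$$\Phi(\xi)=\frac13\Big[\psi_v(-\xi_0)+\frac14\sum_{j=0}^{\nu-1}(\xi_j-\xi_{j+1})_+^2+\psi_v(\xi_\nu)\Big],$$

started at $(-v(\tau+1),0,\dots,0)$.

Call a step *long* if it is at least $12$. Suppose that $\nu+1$ consecutive steps among the first $n$ are long. Let $3s$ be the sum of the steps preceding them, and consider the copy with $\tau=\lceil s\rceil$. Before these long steps, only $\xi_0$ moves, and it reaches $-v(\tau+1-s)\in[-2v,-v]$. The first long step gives $\xi_0\ge v$. Each following long step moves the first untouched coordinate $\xi_{j+1}$ from $0$ to $\eta\xi_j/6\ge2\xi_j$. Thus $\xi_\nu$ reaches at least $2^\nu v$.

Since $\partial_\nu\Phi\le v$, at time $n+1$ we still have $\xi_\nu\ge(2^\nu-H)v\ge12(H+1)^3v$. Then $\Phi\ge1/2>\varepsilon$, a contradiction. The long steps of a nonincreasing run are consecutive, so at most $p$ of the first $n$ steps are long.

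*Third function.* Take the quadratic of Lemma 2 with degree $p$, $\mu=1/(24N)$ and $\alpha=1/2$. The short steps together multiply each coordinate by at least $1-12N\mu=1/2$. If $\Sigma'$ is the sum of the long steps, it follows that

$$\frac{\mu^3\Sigma'^2}{768(p+1)^{10}}<\varepsilon\le\mu.$$

Hence $\Sigma\le12N+672N(p+1)^5\le T$.

*Fourth function.* Take $\psi_w$ with $w=1/(4T)$, started at $1/2$. Since $\Sigma\le T$, its argument remains at least $1/4$. Its value is therefore at least $w/8=\varepsilon$, a contradiction.

Thus $e_N\ge\varepsilon$. Since $\nu=O(\log(N+1))$, the theorem follows. □

### 4.3. Fractional Programming with Few Increases

The remaining examples have a common form. Let $Y$ be a box in the nonnegative orthant with $0\in Y$. Let $a,b$ be linear functions with $a\ge b/2\ge0$ on $Y$, and let $m>0$. Consider

$$f(y,z)=a(y)+q(z),\qquad g(y,z)=m+b(y),\qquad C=Y\times\mathbb R^{N+1}.\tag{8}$$

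Here $q$ and $z_1$ come from Lemma 2 with degree $N$, $\mu=1$ and $\alpha^2=\min\{1/4,m\}$. Then $L_f\le1$, $L_g=0$, $g(x^*)=m$ and $q(z_1)\le m$.

**Lemma 3.** *Suppose that $\theta_{n^*}<1/4$ in (8) for some $n^*\le N+1$. Then $b(y_{n^*})<m$ and*

$$\sum_{n<n^*}\eta_n\le7(N+1)^5\max\{1,\sqrt m\}.$$

**Proof.** At $x_{n^*}$, we have $b/2+q\le f<(m+b)/4$. Hence $b<m$ and $q<m/4$. The variable $z$ follows ordinary gradient steps on $q$, so Lemma 2 gives the bound on their sum. □

We now stack $K+1$ versions of the trap in Theorem 4. Each version contains intervals of many lengths, so that it works for every relevant step size.

**Theorem 6.** *Let $N\ge1$, let $K\ge0$ be finite, and put $J=\lceil\log_4(7(N+1)^5\Lambda^{3/2})\rceil=O(\ell_N)$. Then*

$$E_K(N)\ge\frac B{24J\big(128(K+1)JN\big)^{K+1}}.$$

**Proof.** Put $k=K+1$, $\sigma=1/(2k)$, $Q=128kJN$ and $\rho=1/(2\sqrt{k+1})$. For $1\le i\le k+1$ and $0\le j<J$, let

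$$t_i=1-i\sigma,\qquad c_i=\frac\Lambda{6J}Q^{1-i},\qquad r_j=2^j\rho,\qquad m=c_{k+1}.$$

The box has a coordinate $y^0\in[0,\rho]$ and coordinates $y^{ij}\in[0,r_j]$ for $1\le i\le k$ and $0\le j<J$. Writing $u^{ij}=y^{ij}/r_j$, we set

$$a(y)=c_1\frac{y^0}\rho+\sum_{i,j}t_ic_iu^{ij},\qquad b(y)=\sum_{i,j}c_iu^{ij}.$$

Initially, $y^0=y^{i0}=\rho$ for all $i$, and the other coordinates vanish. Thus $\|y_1\|=1/2$. We have

$$c_1\le g(x_1)\le\tfrac32c_1,\qquad\tfrac32c_1\le f(x_1)\le3g(x_1),\qquad g\le2Jc_1.$$

Hence $1\le\theta_1\le3$, and the instance belongs to $\mathcal P(1,1,\Lambda)$. Iteration (2) gives

$$u_{n+1}^{ij}=P_{[0,1]}\Big(u_n^{ij}+\frac{\eta_nc_i(\theta_n-t_i)}{r_j^2}\Big).\tag{9}$$

On $C$, we have $f-t_ig\ge-J(c_{i+1}+\dots+c_{k+1})\ge-2Jc_i/Q$. If $u_n^{ij}\ge1/2$, then $g(x_n)\ge c_i/2$. Therefore

$$u_n^{ij}\ge\tfrac12\quad\Longrightarrow\quad\theta_n\ge t_i-\frac{4J}Q=t_i-\frac\sigma{16N}.\tag{10}$$

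Suppose that $\theta_{n^*}<1/4$ for some $n^*\le N+1$. For $1\le i\le k+1$, let $n_i$ be the first index with $\theta_{n_i+1}<t_i+\sigma/2$. These thresholds lie in $[1/4,1)$, so

$$1\le n_1\le\dots\le n_{k+1}<n^*.$$

We claim that, for each $i\le k$, there is an increase in $[n_i,n_{i+1})$.

Put $\delta=\eta_{n_i}c_i\sigma/2$. Lemma 3 and the definition of $J$ give $\delta\le4^J/(24k)<4r_{J-1}^2$. Let $j$ be the smallest index with $\delta<4r_j^2$. Then $u^{ij}_{n_i+1}=1$. Indeed, if $j=0$, this coordinate starts at $1$ and has only been pushed upward. If $j\ge1$, then $\delta\ge r_j^2$, and step $n_i$ fills it by (9).

If the claim fails, then $\eta_n\le\eta_{n_i}$ for $n_i<n\le n_{i+1}$. While $u^{ij}\ge1/2$, relations (9) and (10) show that each of these steps lowers $u^{ij}$ by at most

$$\frac{\eta_{n_i}c_i}{r_j^2}\cdot\frac\sigma{16N}=\frac\delta{8Nr_j^2}<\frac1{2N}.$$

Hence $u^{ij}\ge1/2$ at time $n_{i+1}+1$. By (10),

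$$\theta_{n_{i+1}+1}>t_i-\sigma/2=t_{i+1}+\sigma/2,$$

contrary to the definition of $n_{i+1}$. This proves the claim.

Reaching a ratio below $1/4$ thus requires at least $k=K+1$ increases. With at most $K$ increases, $e_N\ge m/4$, which is the stated bound. □

### 4.4. Fractional Programming with Arbitrary Step Sizes

Gradient steps on a scale-invariant function increase the norm of the iterate, a fact familiar from normalized neural networks [18,19]. Our last example is nearly scale-invariant and forces the iterate to turn through a total angle of order $\log\Lambda$. Doing so in few steps carries it far from the solution.

**Theorem 7.** *Let $\kappa=\lfloor(\log\Lambda)/12\rfloor-1$. If $N\ge\kappa\ge1$, then*

$$E_\infty(N)\ge\frac{LR^2}{720(N+1)^5}\exp\Big(\frac{\kappa^2}{2N}\Big).$$

**Proof.** Put $k=2\kappa+2$, $\sigma=1/(2k)$ and

$$D=\tfrac13e^{\kappa^2/(2N)},\qquad m=\frac D{60(N+1)^5},\qquad t_j=1-j\sigma,\qquad c_j=100kDm\cdot30^{k-j}.$$

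Use (8) with

$$Y=[0,D]^k,\qquad a(y)=\sum_{j=1}^kt_jc_jy^j,\qquad b(y)=\sum_{j=1}^kc_jy^j,\qquad y_1=(\tfrac12,0,\dots,0).$$

If $D<1/2$, take $Y=[0,1/2]^k$ instead, so that $y_1\in Y$. In either case, the side length is at most $3D/2$. We have $\theta_1\le1$. Since $D\le e^{\kappa/2}/3$, we also have $g\le k\,30^ke^k\le e^{6k}\le\Lambda$. Hence the instance belongs to $\mathcal P(1,1,\Lambda)$.

The update is $y_{n+1}=P_Y(y_n+\eta_nv_n)$, where $v_n^j=c_j(\theta_n-t_j)$. If $\theta_n\le1$, then $\langle y_n,v_n\rangle=q(z_n)-m\theta_n\ge-m$. If $\theta_n>1$, this inner product is nonnegative. Whenever $\|y_{n+1}\|<D$, no upper bound of the box is active, so $y_{n+1}\ge y_n+\eta_nv_n$ coordinatewise. In that case,

$$\langle y_n,y_{n+1}\rangle\ge\|y_n\|^2-m\eta_n,\qquad\|y_{n+1}\|^2\ge\|y_n\|^2-2m\eta_n.\tag{11}$$

Suppose that $\theta_{n^*}<1/4$ for some $n^*\le N+1$. We derive a contradiction in three steps.

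*Step 1: We have $\|y_n\|<D$ for all $n\le n^*$.* By Lemma 3, $\|y_{n^*}\|<m/c_k<D/2$. The same lemma and $D\ge1/3$ give

$$m\sum_{n<n^*}\eta_n\le\frac{7D}{60}\max\{1,\sqrt m\}\le\frac{7D^2}{20}.$$

If some $\|y_n\|\ge D$, sum (11) from the last such index $n<n^*$. This gives $\|y_{n^*}\|^2\ge3D^2/10$, a contradiction.

*Step 2: The iterate turns through an angle of at least $\kappa$.* Let $n'\le n^*$ be the first index with $\theta_{n'}<t_k+\sigma/2$. Before this time, each step raises $y^k$ by at least $\eta_nc_k\sigma/2$. Since $y^k<D$, we obtain, using (11),

$$m\sum_{n<n'}\eta_n\le\frac1{25},\qquad\|y_n\|\ge\frac25\quad(n\le n').\tag{12}$$

Let $\vartheta=a/b$. For $n\le n'$, relation (12) gives

$$\theta_n\ge\vartheta(y_n)-\frac m{b(y_n)}\ge\vartheta(y_n)-\frac1{40kD}\ge\vartheta(y_n)-\frac\sigma2.\tag{13}$$

Thus $\vartheta(y_1)=t_1$ and $\vartheta(y_{n'})<t_{k-1}$. For $1\le j\le k-1$, let $p_j$ be the first point of the polygonal path $y_1,\dots,y_{n'}$ at which $\vartheta=t_j$. These points occur in order along the path.

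Fix $j$ and write $p=p_j$. By (13), every step used to reach $p$ has $\theta_n\ge t_j-\sigma/2$. For $j<i<k$, it follows that

$$0<\theta_n-t_{i+1}\le3(\theta_n-t_i).$$

The coordinates beyond $j$ start at zero and receive only positive increments. Hence $p^{i+1}\le p^i/10$ for $j<i<k$, and $\sum_{i\ge j+2}p^i\le p^{j+1}/9$. Moreover, $\vartheta(p)=t_j$ means that

$$\sum_{i<j}(j-i)c_ip^i=\sum_{i>j}(i-j)c_ip^i\le2c_{j+1}p^{j+1}.$$

Therefore $\sum_{i<j}p^i\le p^{j+1}/450$.

The part of $p_j$ outside the coordinates $j$ and $j+1$ thus has norm at most $\|p_j\|/8$. The cosine of the angle between $p_j$ and $p_{j+2}$ is then at most $1/4$, so this angle exceeds $1$. Let $\phi_n\in[0,\pi/2]$ be the angle between $y_n$ and $y_{n+1}$. Angles add along a segment and satisfy the triangle inequality. Applying this to $p_1,p_3,\dots,p_{2\kappa+1}$ gives $\sum_{n<n'}\phi_n\ge\kappa$.

*Step 3: Turning increases the norm.* By (11) and (12),

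$$\|y_{n+1}\|\cos\phi_n\ge\|y_n\|\Big(1-\frac{25}4m\eta_n\Big)\qquad(n<n').$$

The product of the factors in parentheses is at least $3/4$. Since $\cos\phi\le e^{-\phi^2/2}$ on $[0,\pi/2]$, the Cauchy–Schwarz inequality yields

$$\|y_{n'}\|\ge\frac38\exp\Big(\frac12\sum_{n<n'}\phi_n^2\Big)\ge\frac38e^{\kappa^2/(2N)}>D.$$

This contradicts Step 1. Hence $e_N\ge m/4$ for all positive step sizes. □

Theorems 3(i), 5 and 6 give result 2 of the Introduction. It remains to deduce result 4.

**Corollary 1.** *Let $N_K(\Lambda)$ be the least $N$ with $E_K(N)\le LR^2$. As $\Lambda\to\infty$,*

$$N_K(\Lambda)=\Lambda^{1/(K+1)+o(1)}\ \text{ for each fixed }K,\qquad N_\infty(\Lambda)=\Theta\Big(\frac{\log^2\Lambda}{\log\log\Lambda}\Big).$$

*The same statements hold with $F_K$ in place of $E_K$.*

**Proof.** For fixed $K$, Theorem 3(i) shows that $O_K(\Lambda^{1/(K+1)}\log\Lambda)$ iterations suffice. If $N\le\Lambda$, then $J=O(\log\Lambda)$ in Theorem 6. Hence $\Omega_K(\Lambda^{1/(K+1)}/\log^2\Lambda)$ iterations are necessary.

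For $K=\infty$, take $N=\lceil12\ell^2/\log\ell\rceil$ in Theorem 3(ii). The error is at most $8e^6LR^2\ell/N$, which is below $LR^2$ for large $\Lambda$.

Conversely, Theorem 7 gives $E_\infty(\kappa)>LR^2$ for large $\Lambda$. Since $E_\infty$ is nonincreasing, $E_\infty(N)\le LR^2$ forces $N>\kappa$. Theorem 7 then gives $\kappa^2\le2N\log(720(N+1)^5)$, and so $N=\Omega(\kappa^2/\log\kappa)$. □

## 5. Conclusions

For iteration (2), nonincreasing step sizes incur a nearly linear worst-case dependence on the denominator bound, however they are selected. A fixed number $K$ of increases changes the corresponding error term to $B/N^{K+1}$, up to logarithms. A geometric warm-up replaces it with a squared-logarithmic initial delay.

The lower bounds concern (2) only and do not restrict methods that use momentum or freeze $\theta_n$. They also allow feasible sets whose diameter is much larger than $R$. We have not determined the exact logarithmic factors in $E_K$, or in $F_K$ for $K\ge1$. For unrestricted steps, the optimal decay of the error below $LR^2$ includes the convex question studied in [6–11], which we do not settle.

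## References

1. Prangprakhon, M.; Feesantia, T.; Nimana, N. An adaptive projection gradient method for solving nonlinear fractional programming. *Fractal Fract.* **2022**, 6, 566.
2. Dinkelbach, W. On nonlinear fractional programming. *Manag. Sci.* **1967**, 13, 492–498.
3. Boţ, R.I.; Csetnek, E.R. Proximal-gradient algorithms for fractional programming. *Optimization* **2017**, 66, 1383–1396.
4. Boţ, R.I.; Dao, M.N.; Li, G. Extrapolated proximal subgradient algorithms for nonconvex and nonsmooth fractional programs. *Math. Oper. Res.* **2022**, 47, 2415–2443.
5. Boţ, R.I.; Li, G.; Tao, M. A full splitting algorithm for fractional programs with structured numerators and denominators. arXiv:2312.14341.
6. Altschuler, J.M.; Parrilo, P.A. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Math. Program.* **2025**.
7. Ma, J.; Chen, Y. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.
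8. Jung, M.; Cho, H.; Yun, C. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032.
9. Ye, Y.; Liu, K. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.
10. Jeong, Y.; Hong, Y. Silver rate is sharp for gradient descent. arXiv:2611.30100.
11. Adaptive gradient descent breaks the silver rate. arXiv:2612.38130.
12. Liu, Y.; et al. Theoretical analysis on how learning rate warmup accelerates convergence. Preprint, 2025.
13. Alimisis, F.; Islamov, R.; Lucchi, A. Why do we need warm-up? A theoretical perspective. Preprint, 2025.
14. Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2009**, 2, 183–202.
15. Borwein, P.; Erdélyi, T. *Polynomials and Polynomial Inequalities*; Springer, 1995.
16. Szegő, G. *Orthogonal Polynomials*, 4th ed.; American Mathematical Society, 1975.
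17. Arjevani, Y.; Shamir, O. On the iteration complexity of oblivious first-order optimization algorithms. ICML, 2016.
18. Salimans, T.; Kingma, D.P. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. NIPS, 2016.
19. Arora, S.; Li, Z.; Lyu, K. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.
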